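\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\xs}{x_{\mathrm{s}}}
\newcommand{\xg}{x_{\mathrm{g}}}
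\newcommand{\xo}{x_{\mathrm{o}}}

\title{Learning Dynamic VCG Mechanisms at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who runs a dynamic Vickrey--Clarke--Groves (VCG) mechanism in an unknown environment must learn both the best allocation policy and the welfare attainable without each agent. We study this problem over $T$ episodes of a linear Markov decision process with $n$ agents, dimension $d$ and horizon $H$. For rewards in $[0,1]$, the best previous regret bounds, due to Qiu et al., have leading terms $\widetilde\cO(n^2dH^{7/3}T^{2/3})$ and $\Omega(n^{4/3}H^{2/3}T^{2/3})$. We improve both and close the gap: for $T\ge d^8H^7$, the minimax regret is
\[
\widetilde\Theta\big(n^{5/3}d^{2/3}H^{4/3}T^{2/3}+n^2dH^{3/2}T^{1/2}\big).
\]
The upper bound is attained by least-squares value iteration in which all $n+1$ planning problems share one set of variance weights. The resulting mechanism is approximately truthful even against adaptive misreporting. The lower bound rests on a proof that estimating the optimal value of a linear Markov decision process is, in the worst case, essentially as hard as finding a good policy.
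\end{abstract}

\section{Introduction}
Dynamic mechanism design asks how to allocate resources among self-interested agents when each decision changes the state in which the next one is made. The dynamic versions of the VCG mechanism give a classical answer \citep{parkes,bergemann}: maximize total welfare, and charge each agent for the welfare that her presence costs the others. Computing these charges requires a model of the environment, which the seller often lacks.

\citet{qiu} showed that the mechanism can be learned online in an episodic linear Markov decision process (MDP). Their criterion is the largest of the agents' total regret, the seller's regret, and $n$ times the welfare regret. Let $n_R=n+R_{\max}$, where $R_{\max}$ bounds the seller's own reward. They proved the bounds
\[
\widetilde\cO\big(n\,n_R\,dH^{7/3}T^{2/3}\big)
\qquad\text{and}\qquad
\Omega\big(n^{4/3}H^{2/3}T^{2/3}+n\,n_R\,d\sqrt{HT}\big),
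\]
and left the correct dependence on $n$, $d$ and $H$ open. We show that, for $T\ge d^8H^7$ and up to logarithmic factors, the answer is
\begin{equation}\label{eq:rate}
n\,n_R^{2/3}d^{2/3}H^{4/3}T^{2/3}+n\,n_R\,dH^{3/2}T^{1/2}.
\end{equation}

The main difficulty on the algorithmic side is that the prices involve $n$ different optimal values. Reward-free exploration serves all of them at once, but it can lose welfare $n_RH$ in each round. A policy that is optimal without one agent loses at most $H$, but learning these policies one at a time takes $n$ times as many rounds. Either route leads to a bound quadratic in $n$, even with an optimal learner as a subroutine. One therefore wants to play only the cheap policies and to share their data. However, the known optimal methods for linear MDPs weight each observation by the inverse variance of the optimal value function, and this variance depends on the reward. We resolve the conflict by showing that, for the rewards arising in VCG, the \emph{pointwise maximum} of the $n+1$ variances obeys the same total-variance bound as a single one.

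Our contributions are as follows. First, we give an algorithm with regret \eqref{eq:rate}, plus a term that depends only logarithmically on $T$. Its leading term improves on \citet{qiu} by the factor $(n_Rd)^{1/3}H$. Second, the guarantees of approximate efficiency, individual rationality and truthfulness improve by the same factor, and truthfulness holds against arbitrary history-dependent deviations. Third, we prove a matching lower bound, which raises the previous exponents of $n$, $d$ and $H$.

\subsection{Related Works}
\citet{kandasamy} introduced the regret criterion used here. They studied stochastic bandits, identified the rate $T^{2/3}$ with an upper bound quadratic in $n$, and allowed agents to misreport adaptively. \citet{qiu} extended the problem to linear MDPs; theirs is the closest work, and we adopt its model. The regret identities we use, and the option of favoring either the seller or the agents, come from these two papers. \citet{lyu} learn the mechanism from offline data, and \citet{leon} treat ergodic average-reward MDPs. We know of no earlier improvement in the online linear setting. Crediting an agent with the realized reports of the others, as our price does, is an idea of \citet{mezzetti} and \citet{athey}.

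For a single reward, \citet{jin} analyzed optimistic least-squares value iteration (LSVI) in linear MDPs. The optimal regret $\widetilde\cO(dH^{3/2}T^{1/2})$ was obtained by \citet{he} and \citet{agarwal}; see also \citet{hu}. We borrow several devices from this line of work: total-variance bounds and the separation of the optimal value function from its estimation error \citep{azar}, variance-weighted regression \citep{zhou21}, and weights capped by uncertainty \citep{zhou22}. Our first phase is a variant of the reward-free algorithm of \citet{wang}, whose rate was sharpened by \citet{wagenmaker}. We use upper and lower value estimates as certificates, as in \citet{dann}. Sharing data optimally among many rewards has been studied for tabular MDPs \citep{li,chen}.

Our hard instances are built on the chain of \citet{zhou21}. Their argument shows that a good policy is hard to find, whereas we need the optimal \emph{value} to be hard to estimate. These tasks can differ: for linear bandits on the Euclidean ball, the value takes about $d/\varepsilon^2$ samples and a good action takes $d^2/\varepsilon^2$ \citep{maiti}. \citet{meisami} recently showed that value estimation on the cube with Gaussian noise takes $\Theta(d^2/(\varepsilon^2\log d))$ samples, using the moment-matching priors of \citet{cai}. We use those priors when $d=\cO(\log H)$. For larger $d$ we take a random subset of the cube as the action set, which loses no logarithm. The analysis is an adaptive form of the soft-covering argument of information theory \citep{wyner,han}.

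\section{Problem Setup}\label{sec:setup}
An episodic MDP has state space $\cS$, a finite action space $\cA$ of any size, horizon $H$, transition kernels $\cP_h$ and a fixed initial state $x_1$. At step $h$, the seller has mean reward $r_{0,h}(x,a)\in[0,R_{\max}]$ and agent $i\in[n]$ has mean reward $r_{i,h}(x,a)\in[0,1]$. Realized rewards lie in the same intervals and have these means conditionally on the past. Only the seller acts, using a policy $\pi=(\pi_h:\cS\to\cA)_{h\le H}$. We write $V_h^\pi(x;r)$ for the expected total of the reward $r$ from step $h$ onward, and $V_h^*(x;r)=\max_\pi V_h^\pi(x;r)$.

The conditional mean and variance of $f(x_{h+1})$ given $(x_h,a_h)=(x,a)$ are $\PP_hf(x,a)$ and $\VV_hf(x,a)$. Projection onto an interval $I$ is $\Pi_I$, and $\|\phi\|_A^2=\phi^\top A\phi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Markov VCG Mechanism.}
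Let $R=\sum_{i=0}^nr_i$ and $R^{-i}=R-r_i$. The mechanism plays a policy $\pi_*$ that is optimal for $R$ and charges
$p_{i*}=V_1^*(x_1;R^{-i})-V_1^{\pi_*}(x_1;R^{-i})$.
The resulting utilities are
\[
u_{i*}=V_1^*(x_1;R)-V_1^*(x_1;R^{-i})\ge0,\qquad
u_{0*}=V_1^*(x_1;R)-\sum_{i=1}^nu_{i*}.
\]

\paragraph{Mechanism Design with an Unknown MDP.}
In round $t\in[T]$ the seller picks a policy $\pi^t$, possibly at random, and runs one episode. He observes the trajectory, his own rewards and the agents' reports, and then charges prices $p_{it}\in\RR$. The cumulative utilities are
\[
U_{iT}=\sum_{t=1}^T\big[V_1^{\pi^t}(x_1;r_i)-p_{it}\big],\qquad
U_{0T}=\sum_{t=1}^T\Big[V_1^{\pi^t}(x_1;r_0)+\sum_{i=1}^np_{it}\Big].
\]
The regrets are
\[
\Reg_T^W=\sum_{t=1}^T\big[V_1^*(x_1;R)-V_1^{\pi^t}(x_1;R)\big],\qquad
\Reg_{iT}=Tu_{i*}-U_{iT}\quad(0\le i\le n),
\]
and $\Reg_T^\sharp=\sum_{i=1}^n\Reg_{iT}$. The objective is
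\[
\cR_T=\max\big\{n\Reg_T^W,\ \Reg_T^\sharp,\ \Reg_{0T}\big\}.
\]
Since $V_1^\pi$ is linear in the reward, the definitions give, for $i\in[n]$,
\begin{equation}\label{eq:identity}
\Reg_{iT}=\Reg_T^W+\sum_{t=1}^T\big[p_{it}+V_1^{\pi^t}(x_1;R^{-i})-V_1^*(x_1;R^{-i})\big],
\qquad \Reg_{0T}=\Reg_T^W-\Reg_T^\sharp .
\end{equation}

\paragraph{Linear MDP.}
There is a known map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi\|\le1$ such that
\[
\cP_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad
r_{i,h}(x,a)=\langle\phi(x,a),\theta_{ih}\rangle .
\]
As usual, $\|\int f\,\mathrm d\mu_h\|\le\sqrt d$ for every $f:\cS\to[0,1]$, and $\|\theta_{ih}\|\le\sqrt d$ for $i\in[n]$. For the seller we assume $\|\theta_{0h}\|\le\max\{1,R_{\max}\}\sqrt d$.

\begin{remark}
\citet{qiu} require $\|\theta_{0h}\|\le\sqrt d$, which caps the seller's mean reward at $\sqrt d$ whatever $R_{\max}$ is. Our upper bound covers their class. Our hard instances belong to their class whenever $R_{\max}\le\sqrt{d/2}$, and in particular when $R_{\max}\le1$.
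\end{remark}

\paragraph{Reporting Strategies.}
Reports lie in $[0,1]$. Agent $i$ is \emph{stationary} if her report at step $h$ has conditional mean $\tilde r_{i,h}(x_h,a_h)$ given the past, for a fixed $\tilde r_i$ satisfying the same assumptions as $r_i$. This includes truthful reporting, and it is the form of misreporting analyzed by \citet{qiu}. An \emph{arbitrary} strategy may depend on the whole history.

A mechanism is $\eta$-approximately \emph{efficient} if $\Reg_T^W\le\eta$ when all agents are truthful. Now suppose that the agents other than $i$ are stationary. The mechanism is $\eta$-approximately \emph{individually rational} if truthful reporting gives $U_{iT}\ge-\eta$. It is $\eta$-approximately \emph{truthful} if the utility $\widetilde U_{iT}$ from an arbitrary strategy satisfies $\widetilde U_{iT}-U_{iT}\le\eta$.

\section{Algorithm}\label{sec:alg}
\subsection{Algorithmic Framework}
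The algorithm tracks $n+1$ planning problems, with normalized rewards
\[
\bar r^{\,0}=\frac{R}{n_RH},\qquad \bar r^{\,j}=\frac{R^{-j}}{n_RH}\quad(j\in[n]).
\]
Their optimal value functions are $V_h^j=V_h^*(\cdot;\bar r^{\,j})\in[0,1]$. Let $y_h^{j,t}\in[0,1/H]$ be the corresponding normalized sum of the seller's reward and the reports at step $h$ of round $t$. Let $\phi_h^t=\phi(x_h^t,a_h^t)$. Every function of the state indexed by step $H+1$ is zero.

Besides the failure probability $\delta$, there are two inputs. The parameter $\nu\in[1,dH]$ trades the length of the first phase against the quality of the variance estimates. The parameter $\zeta\in[0,1]$ divides the cost of learning between the seller and the agents. With $\iota=\log(36ndHT/\delta)$ and large absolute constants $\hat c_1,\hat c_2$, set
\[
\beta_0=\hat c_1d\sqrt\iota,\qquad \beta=\hat c_1\sqrt{d\iota},\qquad
\kappa=\frac1{\sqrt{d^3\iota}},\qquad
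\epsilon=\Big(\frac{d^2H\nu\iota^2}{n_RT}\Big)^{1/3},
\]
\begin{equation}\label{eq:ET}
\cE_T=\hat c_2\Big(n_R^{2/3}d^{2/3}H^{4/3}\nu^{1/3}\iota^{2/3}T^{2/3}
+n_RdH^{3/2}\nu^{1/2}\iota\,T^{1/2}+n_Rd^5H^5\nu^{-2}\iota^2\Big).
\end{equation}
In every round the price is
\begin{equation}\label{eq:price}
p_{it}=F_t^{-i}-G_t^{-i}+\frac{n_RH\sqrt{T\iota}-\zeta\cE_T}{T},\qquad
G_t^{-i}=n_RH\sum_{h=1}^Hy_h^{i,t}.
\end{equation}
Here $F_t^{-i}$ is an upper confidence bound on $V_1^*(x_1;R^{-i})$. The term $G_t^{-i}$ is the total reward reported by everyone else in that round, so no policy evaluation is needed. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[t]
\caption{VCG learning with shared variance weights}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T$, $\delta$, $\nu\in[1,dH]$, $\zeta\in[0,1]$.
\STATE $t\leftarrow1$. \COMMENT{Exploration phase}
\WHILE{$t\le T$ and $W_1^t(x_1)>\nu/(dH)$, with $W^t$ from \eqref{eq:W}}
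\STATE Play the policy attaining the maximum in \eqref{eq:W}.
\STATE Charge \eqref{eq:price} with $F_t^{-i}=n_RH$, and set $t\leftarrow t+1$.
\ENDWHILE
\STATE Set $K_0=t-1$ and compute $\underline V^j,\overline V^j,\sigma^2$ from \eqref{eq:envelope} and \eqref{eq:sigma}.
\FOR[Exploitation phase]{$t=K_0+1,\dots,T$}
\STATE For $j=0,\dots,n$, compute \eqref{eq:lsvi} and $g_t^j=\widehat V_1^{j,t}(x_1)-\check V_1^{j,t}(x_1)$.
\STATE If $\max_{j\in[n]}g_t^j>\epsilon$, let $j_t\in[n]$ be a maximizer. Otherwise let $j_t=0$.
\STATE Play the policy $\pi^t$ that is greedy for $\widehat Q^{j_t,t}$, and record the weights \eqref{eq:weights}.
\STATE Charge \eqref{eq:price} with $F_t^{-i}=n_RH\,\widehat V_1^{i,t}(x_1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Exploration Phase}
The first phase only has to locate the value functions and their variances roughly, so its length depends only logarithmically on $T$. Let $\Sigma_h^t=I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top$ and $u_h^t=\beta_0\|\phi\|_{(\Sigma_h^t)^{-1}}$. The ridge estimates are
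\[
\widehat\PP_h^tf=\phi^\top(\Sigma_h^t)^{-1}\sum_{\tau<t}\phi_h^\tau f(x_{h+1}^\tau),\qquad
\hat r_h^{j,t}=\phi^\top(\Sigma_h^t)^{-1}\sum_{\tau<t}\phi_h^\tau y_h^{j,\tau}.
\]
The remaining uncertainty is measured by
\begin{equation}\label{eq:W}
W_h^t(x)=\Pi_{[0,1]}\Big[\max_a\big(\widehat\PP_h^tW_{h+1}^t+2u_h^t\big)(x,a)\Big].
\end{equation}
When the phase stops, at $t=K_0+1$, we drop the superscript $t$ and define
\begin{equation}\label{eq:envelope}
\begin{gathered}
\widetilde V_h^j(x)=\Pi_{[0,1]}\Big[\max_a\big(\hat r_h^j+\widehat\PP_h\widetilde V_{h+1}^j\big)(x,a)\Big],\\
\underline V_h^j=\Pi_{[0,1]}\big[\widetilde V_h^j-W_h\big],\qquad
\overline V_h^j=\Pi_{[0,1]}\big[\widetilde V_h^j+W_h\big].
\end{gathered}
\end{equation}
We also define one variance proxy for all the problems:
\begin{equation}\label{eq:sigma}
\begin{gathered}
\hat v_h^j=\Big(\Pi_{[0,1]}\big[\widehat\PP_h(\widetilde V_{h+1}^j)^2\big]-\big(\Pi_{[0,1]}\big[\widehat\PP_h\widetilde V_{h+1}^j\big]\big)^2\Big)_+,\\
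\sigma_h^2(x,a)=\frac1H+\max_{0\le j\le n}\hat v_h^j(x,a)+9d\,W_h(x)\ \in\ [1/H,\,11d].
\end{gathered}
\end{equation}
These functions are never updated again.

\subsection{Exploitation Phase}
The second phase starts a fresh dataset; sums over $\tau$ now run over $K_0<\tau<t$. The Gram matrices and weights are common to all $j$:
\begin{equation}\label{eq:weights}
\Lambda_h^t=I+\sum_\tau\omega_h^\tau\phi_h^\tau(\phi_h^\tau)^\top,\qquad
\omega_h^t=\min\bigg\{\frac1{\sigma_h^2(x_h^t,a_h^t)},\ \frac{\kappa}{\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}}\bigg\}.
\end{equation}
We estimate the Bellman operator $\BB_h^jf=\bar r_h^{\,j}+\PP_hf$ and define the bonus by
\[
\widehat\BB_h^{j,t}f=\phi^\top(\Lambda_h^t)^{-1}\sum_\tau\omega_h^\tau\phi_h^\tau\big[y_h^{j,\tau}+f(x_{h+1}^\tau)\big],
\qquad b_h^t=\beta\|\phi\|_{(\Lambda_h^t)^{-1}}.
\]
With $I_h^j(x)=[\underline V_h^j(x),\overline V_h^j(x)]$, the optimistic and pessimistic iterations are
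\begin{equation}\label{eq:lsvi}
\begin{aligned}
\widehat Q_h^{j,t}&=\widehat\BB_h^{j,t}\widehat V_{h+1}^{j,t}+b_h^t,&\qquad
\widehat V_h^{j,t}(x)&=\Pi_{I_h^j(x)}\big[\max_a\widehat Q_h^{j,t}(x,a)\big],\\
\check Q_h^{j,t}&=\widehat\BB_h^{j,t}\check V_{h+1}^{j,t}-b_h^t,&
\check V_h^{j,t}(x)&=\Pi_{I_h^j(x)}\big[\max_a\check Q_h^{j,t}(x,a)\big].
\end{aligned}
\end{equation}
We call $t$ a \emph{pricing round} if $j_t\ne0$. Such a round works on the price that is currently least certain. All other rounds maximize welfare optimistically. A round costs $\cO(n)$ passes of LSVI, as in \citet{qiu}.

\section{Main Results}
We state the guarantees of the algorithm first and the lower bound afterwards.

\begin{theorem}\label{thm:upper}
Fix $T\ge1$, $\delta\in(0,1]$, $\nu\in[1,dH]$ and $\zeta\in[0,1]$, and let $\cE_T$ be as in \eqref{eq:ET}. If all agents are truthful, then with probability at least $1-\delta$ Algorithm~\ref{alg:main} satisfies
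\begin{enumerate}
\item $\Reg_T^W\le\cE_T$, so it is $\cE_T$-approximately efficient;
\item $\Reg_{iT}\le(1-\zeta)\cE_T$ for every $i\in[n]$;
\item $\Reg_{0T}\le\zeta n\cE_T$.
\end{enumerate}
In particular, $\cR_T\le n\cE_T$. Moreover, fix an agent $i$, stationary strategies for the other agents, and an arbitrary deviation of agent $i$. With probability at least $1-\delta$,
\begin{enumerate}\setcounter{enumi}{3}
\item $U_{iT}\ge-(1-\zeta)\cE_T$ (approximate individual rationality);
\item $\widetilde U_{iT}-U_{iT}\le\cE_T$ (approximate truthfulness).
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
&\multicolumn{2}{c|}{\citet{qiu}}&\multicolumn{2}{c|}{Theorem~\ref{thm:upper}, $\nu=1$}\\
Metric&favoring agents&favoring seller&$\zeta=1$&$\zeta=0$\\\hline
$\Reg_T^W$&$n_RX$&$n_RX$&$X'$&$X'$\\
$\Reg_{iT}$&$X$&$n_RX$&$0$&$X'$\\
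$\Reg_{0T}$&$nn_RX$&$n_RX$&$nX'$&$0$\\
Individual rationality&$n_RX$&$n_RX$&$0$&$X'$\\
Truthfulness&$n_RX$&$n_RX$&$X'$&$X'$\\\hline
\end{tabular}
\caption{Leading terms in $T$, without constants and logarithms. Here $X=dH^{7/3}T^{2/3}$ and $X'=n_R^{2/3}d^{2/3}H^{4/3}T^{2/3}$. For \citet{qiu} we list the better of their two theorems.}\label{tab:compare}
\end{table}

\paragraph{Further Discussion on Theorem~\ref{thm:upper}.}
Table~\ref{tab:compare} compares the case $\nu=1$ with earlier work. There is also a gain for moderate $T$. The choice $\nu=dH$ skips the first phase and gives
\[
\cE_T=\widetilde\cO\big(n_R^{2/3}dH^{5/3}T^{2/3}+n_Rd^{3/2}H^2T^{1/2}+n_Rd^3H^3\big).
\]
The theorems of \citet{qiu} apply when $T>d^3H^4\iota$. Throughout that range, the last display is smaller than their $n_RdH^{7/3}T^{2/3}$ by a factor of at least $H^{2/3}$, up to logarithms.

The zeros in the table come from the constant shift in \eqref{eq:price}; the substantive improvement is the size of $\cE_T$. As in the earlier work, the guarantees concern cumulative utilities. The price in a single round fluctuates with the reports and can be negative.

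For the lower bound, let $\Theta$ be the class of problems in Section~\ref{sec:setup} with given $n,R_{\max},d,H$. The algorithm knows these parameters, as well as $T$ and $\phi$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds. Let $n\ge2$, $R_{\max}\ge0$, $d\ge4$, $H\ge3$ and $T\ge d^8H^4$. Put $\bar d=d$ if $d\ge C_0\log H$, and $\bar d=d/\log^2H$ otherwise. With truthful agents,
\[
\inf_{\mathsf{Alg}}\sup_\Theta\EE[\cR_T]\ \ge\ c\Big(n\,n_R^{2/3}\bar d^{\,2/3}H^{4/3}T^{2/3}+n\,n_R\,dH^{3/2}T^{1/2}\Big).
\]
This holds even if all rewards are deterministic and known to the algorithm.
\end{theorem}

The second term is the single-agent bound of \citet{zhou21}, rescaled. The first term is the new one.

\begin{corollary}\label{cor}
For $n\ge2$, $d\ge4$, $H\ge3$ and $T\ge d^8H^7$, the minimax value of $\EE[\cR_T]$ equals \eqref{eq:rate} up to factors polylogarithmic in $ndHT$.
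\end{corollary}
\begin{proof}
Take $\nu=1$, $\zeta=0$ and $\delta=1/T$. The third term of \eqref{eq:ET} is at most $\iota$ times the second. We always have $\cR_T\le Cnn_RHT\sqrt\iota$, so the failure event contributes at most $Cnn_RH\sqrt\iota$. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

\section{Proof Sketch}
This section explains the arguments, omitting logarithms and taking $\nu=1$. Complete proofs are in Appendices~\ref{app:upper}--\ref{app:support}.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
\paragraph{Shared Variance.}
Removing one agent changes the optimal value function very little: $V^0-V^j$ lies in $[0,1/n_R]$. We show that its total variance along any policy is at most $2/n_R$. Summing over the $n$ agents therefore costs only a constant, and
\[
\sup_\pi\ \EE_\pi\sum_{h=1}^H\max_{0\le j\le n}\VV_hV_{h+1}^j(x_h,a_h)\le8 .
\]
Hence one weighted Gram matrix serves all $n+1$ problems. The bonuses collected in $N$ rounds add up to about $d\sqrt{HN}$, whichever problems those rounds were devoted to.

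\paragraph{Regrets.}
Each pricing round collects an expected bonus above $\epsilon$, so there are at most about $d^2H/\epsilon^2$ of them. Each loses welfare at most $H$, apart from its bonus. In all other rounds every $F_t^{-i}$ is accurate to $n_RH\epsilon$. Balancing $d^2H^2/\epsilon^2$ against $n_RH\epsilon T$ gives the leading term of $\cE_T$.

\paragraph{Individual Rationality and Truthfulness.}
Agent $i$ can influence which data are collected and how they are weighted. She cannot make $F_t^{-i}$ fall below $V_1^*(x_1;R^{-i})$. The confidence bound holds for every adaptive design, and her reports cannot push $\sigma^2$ below the variance relevant to problem $i$. So no strategy earns more than $Tu_{i*}+\zeta\cE_T$, while truthful reporting comes within $\cE_T$ of that amount.

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
The seller chooses between an outside option and a risky chain that benefits only half of the agents. The chain determines the prices of the other half. An error in its value is therefore counted about $n/2$ times, while sampling it costs welfare of order $H$.

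Each layer of the chain hides a vector $v_l\in\{\pm1\}^{d-3}$, and the actions form a random code in the same cube. If $v_l$ is a codeword, some action matches it perfectly. If $v_l$ is uniform, no action has correlation above $1/2$. We show that the two cases are indistinguishable as long as the learner has acquired only a small multiple of $d$ bits about each $v_l$. It follows that $K$ risky rounds leave an error of order $n_RdH^{3/2}/\sqrt K$ in the value. Balancing $nHK$ against $nT$ times this error gives the first term of the theorem.

\section{Conclusion}
We have determined, up to logarithmic factors, the minimax regret of learning the dynamic VCG mechanism in linear MDPs when $T\ge d^8H^7$. We have not optimized this threshold, and the exact rate below it remains open. For large $d$ the hard instances have exponentially many actions, so smaller regret may be possible in tabular problems or with few actions.

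\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Agarwal et al.(2023)]{agarwal} A. Agarwal, Y. Jin and T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
\bibitem[Athey and Segal(2013)]{athey} S. Athey and I. Segal. An efficient dynamic mechanism. \emph{Econometrica}, 81, 2013.
\bibitem[Azar et al.(2017)]{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Barron(1985)]{barron} A. R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.
\bibitem[Bergemann and V\"alim\"aki(2010)]{bergemann} D. Bergemann and J. V\"alim\"aki. The dynamic pivot mechanism. \emph{Econometrica}, 78, 2010.
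\bibitem[Cai and Low(2011)]{cai} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem[Chen and Zhang(2026)]{chen} Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem[Dann et al.(2019)]{dann} C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. \emph{ICML}, 2019.
\bibitem[Freedman(1975)]{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3, 1975.
\bibitem[Han and Verd\'u(1993)]{han} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[He et al.(2023)]{he} J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. \emph{ICML}, 2023.
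\bibitem[Hu et al.(2022)]{hu} P. Hu, Y. Chen and L. Huang. Nearly minimax optimal reinforcement learning with linear function approximation. \emph{ICML}, 2022; corrected version on arXiv.
\bibitem[Jin et al.(2020)]{jin} C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Kandasamy et al.(2023)]{kandasamy} K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. \emph{JMLR}, 24, 2023.
\bibitem[Leon and Etesami(2025)]{leon} V. Leon and S. R. Etesami. Online learning for dynamic Vickrey-Clarke-Groves mechanism in unknown environments. arXiv:2506.19038, 2025.
\bibitem[Li et al.(2023)]{li} G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
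\bibitem[Lyu et al.(2022)]{lyu} B. Lyu, Z. Wang, M. Kolar and Z. Yang. Pessimism meets VCG: Learning dynamic mechanism design via offline reinforcement learning. \emph{ICML}, 2022.
\bibitem[Maiti et al.(2026)]{maiti} A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem[Meisami(2026)]{meisami} A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
\bibitem[Mezzetti(2004)]{mezzetti} C. Mezzetti. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica}, 72, 2004.
\bibitem[Parkes and Singh(2003)]{parkes} D. C. Parkes and S. Singh. An MDP-based approach to online mechanism design. \emph{NeurIPS}, 2003.
\bibitem[Qiu et al.(2024)]{qiu} S. Qiu, B. Lyu, Q. Meng, Z. Wang, Z. Yang and M. I. Jordan. Learning dynamic mechanisms in unknown environments: A reinforcement learning approach. \emph{JMLR}, 25(397):1--73, 2024. arXiv:2202.12797.
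\bibitem[Wagenmaker et al.(2022)]{wagenmaker} A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. \emph{ICML}, 2022.
\bibitem[Wang et al.(2020)]{wang} R. Wang, S. S. Du, L. F. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. \emph{NeurIPS}, 2020.
\bibitem[Wyner(1975)]{wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.
\bibitem[Zhou and Gu(2022)]{zhou22} D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
\bibitem[Zhou et al.(2021)]{zhou21} D. Zhou, Q. Gu and C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
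\bibitem[Zinkevich(2003)]{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\newpage
\appendix
\centerline{\LARGE\textbf{Appendix}}

\section{Table of Notation}
\begin{center}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l}\hline
Notation&Meaning\\\hline
$n_R$, $\iota$&$n+R_{\max}$ and $\log(36ndHT/\delta)$\\
$\bar r^{\,j}$, $V_h^j$&normalized reward and optimal value without agent $j$ (with everyone if $j=0$)\\
$K_0$, $W_h$&length of the exploration phase and the uncertainty left at its end\\
$\underline V_h^j$, $\overline V_h^j$, $\sigma_h^2$&fixed bounds on $V_h^j$ and the shared variance proxy\\
$\check V_h^{j,t}$, $\widehat V_h^{j,t}$, $g_t^j$&lower and upper estimates in round $t$, and their gap at $x_1$\\
$\Gamma_t$&expected bonus $\EE_{\pi^t}\sum_h\min\{1,4b_h^t(x_h,a_h)\}$\\
$M_i$&the martingale $\sum_{t\le T}[V_1^{\pi^t}(x_1;R^{-i})-G_t^{-i}]$\\
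$A_1$, $A_2$&$d\iota\sqrt{H\nu}$ and $d^3H\iota^2$\\\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
To the algorithm, a stationary agent is a truthful agent with reward $\tilde r_j$. The utility of agent $i$ does not involve the true rewards of the others. We may therefore replace $r_j$ by $\tilde r_j$ for $j\ne i$ and assume that the other agents are truthful. The following lemma, proved in Appendix~\ref{app:basic}, contains all the estimates we need.

\begin{lemma}\label{lem:basic}
\textup{(a)} Let agent $i$ be arbitrary and the others truthful. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:optimism}
F_t^{-i}\ge V_1^*(x_1;R^{-i})\ \text{ for all }t\le T,\qquad |M_i|\le n_RH\sqrt{T\iota}.
\end{equation}
\textup{(b)} Let all agents be truthful. With probability at least $1-\delta/2$, \eqref{eq:optimism} holds for every $i$, and:
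\begin{enumerate}
\item $K_0\le Cd^5H^4\iota^2/\nu^2$.
\item For $t>K_0$ and every $j$, we have $\check V_1^{j,t}(x_1)\le V_1^j(x_1)\le\widehat V_1^{j,t}(x_1)$. Moreover,
\[
g_t^{j_t}\le\Gamma_t,\qquad V_1^{j_t}(x_1)-V_1^{\pi^t}(x_1;\bar r^{\,j_t})\le\Gamma_t .
\]
\item If $\cT$ is the set of pricing rounds, or the set of all rounds $t>K_0$, then
\[
\sum_{t\in\cT}\Gamma_t\le C\big(A_1\sqrt{|\cT|}+A_2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Until the last step, we work on the event of part (b).

\medskip\noindent\textbf{Number of Pricing Rounds.}
Let $N$ be this number. In a pricing round $\epsilon<g_t^{j_t}\le\Gamma_t$, so $\epsilon N\le C(A_1\sqrt N+A_2)$. Therefore
\begin{equation}\label{eq:N}
N\le C\big(A_1^2/\epsilon^2+A_2/\epsilon\big)\le C\big(A_1^2/\epsilon^2+A_2^2/A_1^2\big).
\end{equation}

\noindent\textbf{Welfare Regret.}
Since $0\le r_j\le1$ for $j\in[n]$, every policy satisfies
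\[
V_1^*(x_1;R)-V_1^\pi(x_1;R)\le H+V_1^*(x_1;R^{-j})-V_1^\pi(x_1;R^{-j}).
\]
A pricing round thus loses at most $H+n_RH\Gamma_t$, and any other round $t>K_0$ loses at most $n_RH\Gamma_t$. Hence
\[
\Reg_T^W\le n_RHK_0+HN+n_RH\sum_{t>K_0}\Gamma_t .
\]
Next let $E_i=\sum_{t\le T}[F_t^{-i}-V_1^*(x_1;R^{-i})]\ge0$. The rule for $j_t$ gives $g_t^i\le\max\{\epsilon,\Gamma_t\}$, so
\[
E_i\le n_RHK_0+n_RH\epsilon T+n_RH\sum_{t>K_0}\Gamma_t .
\]
Combining these bounds with \eqref{eq:N} and Lemma~\ref{lem:basic},
\begin{align}
&\Reg_T^W+E_i+2n_RH\sqrt{T\iota}\notag\\
&\qquad\le C\Big(\frac{HA_1^2}{\epsilon^2}+n_RH\epsilon T+n_RHA_1\sqrt T+n_RHK_0+n_RHA_2+\frac{HA_2^2}{A_1^2}\Big)\le\cE_T. \label{eq:master}
\end{align}
To check the last inequality, note that $\epsilon^3=A_1^2/(n_RT)$. The first two terms both equal $H(n_RA_1T)^{2/3}$, which is the first term of \eqref{eq:ET}. The third is the second term of \eqref{eq:ET}. Since $\nu\le dH$, each of the last three is at most $Cn_Rd^5H^5\iota^2/\nu^2$. This fixes $\hat c_2$ and proves claim 1.

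\medskip\noindent\textbf{Agent Regret.}
Substituting \eqref{eq:price} in \eqref{eq:identity} gives
\begin{equation}\label{eq:agent}
\Reg_{iT}+\zeta\cE_T=\Reg_T^W+E_i+\big(M_i+n_RH\sqrt{T\iota}\big).
\end{equation}
By \eqref{eq:optimism} and \eqref{eq:master}, the right side lies between $\Reg_T^W$ and $\cE_T$. The upper bound is claim 2.

\medskip\noindent\textbf{Seller Regret.}
The lower bound just obtained and \eqref{eq:identity} give
\[
\Reg_{0T}\le\Reg_T^W-n\big(\Reg_T^W-\zeta\cE_T\big)\le\zeta n\cE_T .
\]

\noindent\textbf{Individual Rationality.}
Claim 2 says that $U_{iT}\ge Tu_{i*}-(1-\zeta)\cE_T$, and $u_{i*}\ge0$.

\medskip\noindent\textbf{Truthfulness.}
Identity \eqref{eq:agent} is algebraic. It remains valid when agent $i$ deviates, with welfare and utility evaluated at her true reward. On the event of Lemma~\ref{lem:basic}(a), each of the three terms on its right side is nonnegative. Thus $\widetilde U_{iT}\le Tu_{i*}+\zeta\cE_T$. Subtracting the lower bound on $U_{iT}$ proves claim 5. The two events hold together with probability at least $1-\delta$, however the two runs are coupled.
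\end{proof}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\subsection{Preliminaries for Proofs}
We begin with the bound that allows the weights to be shared.

\begin{lemma}\label{lem:variance}
For every policy $\pi$, \ $\EE_\pi\sum_{h=1}^H\max_{0\le j\le n}\VV_hV_{h+1}^j(x_h,a_h)\le8$.
\end{lemma}
\begin{proof}
Let $f_h:\cS\to[0,B]$ with $f_{H+1}=0$. Evaluating functions along the trajectory and shifting the index,
\begin{equation}\label{eq:tv}
\EE_\pi\sum_h\VV_hf_{h+1}
\le\EE_\pi\sum_h\big[f_h^2-(\PP_hf_{h+1})^2\big]
\le2B\,\EE_\pi\sum_h\big(f_h-\PP_hf_{h+1}\big)_+ .
\end{equation}
Put $e_h^j=V_h^j(x_h)-\PP_hV_{h+1}^j(x_h,a_h)$. Rewards are nonnegative, so the Bellman optimality equation gives $e_h^j\ge0$ whatever action is taken. Telescoping gives $\EE_\pi\sum_he_h^0=V_1^0(x_1)\le1$.

For $f=V^0$, the right side of \eqref{eq:tv} is therefore at most $2$. For $f=V^0-V^j$ we may take $B=1/n_R$, because $0\le\bar r^{\,0}-\bar r^{\,j}\le1/(n_RH)$. Since $(e_h^0-e_h^j)_+\le e_h^0$, the right side is then at most $2/n_R$. Finally,
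\[
\max_{0\le j\le n}\VV_hV_{h+1}^j\le2\VV_hV_{h+1}^0+2\sum_{j=1}^n\VV_h\big(V_{h+1}^0-V_{h+1}^j\big).
\]
The expected total is at most $4+4n/n_R\le8$.
\end{proof}

Call an index $j$ \emph{valid} if every report entering $y^{j,t}_h$ is truthful. In part (a) of Lemma~\ref{lem:basic} the index $i$ is valid, and in part (b) all indices are. For $f:\cS\to[0,1]$, the functions $\PP_hf$, $\bar r_h^{\,j}$ and $\BB_h^jf$ are linear in $\phi$, with coefficient vectors of norm at most $3\sqrt d$.

Let $\cF$ be the class of functions
\[
x\mapsto\Pi_{[0,1]}\Big[\max_a\big(\phi(x,a)^\top w\pm\|\phi(x,a)\|_A\big)\Big],\qquad
\|w\|\le2TH,\quad 0\preceq A\preceq4\beta_0^2I .
\]
It contains every $W_h^t$ and $\widetilde V_h^j$. We have $|\,\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|_F^{1/2}$. Covering the two parameter sets, as in \citet{jin}, gives a $1/(TH)$-net $\cF_0\subset\cF$ in the supremum norm with
\begin{equation}\label{eq:cover}
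\log|\cF_0|\le C\lambda d^2\iota,\qquad\text{where }\lambda=1+\log\hat c_1 .
\end{equation}
Below we use at most $13nH$ concentration events. Each fails with probability at most $e^{-\iota}$, so their total failure probability is below $\delta/2$.

\subsection{The Exploration Phase}
\begin{lemma}\label{lem:explore}
Outside $H(n+2)+1$ events of probability at most $e^{-\iota}$ each, $K_0\le Cd^5H^4\iota^2/\nu^2$. If in addition $K_0<T$, then for every valid $j$ and every $h$,
\begin{equation}\label{eq:ref}
\underline V_h^j\le V_h^j\le\overline V_h^j,\qquad
\sigma_h^2\ge\frac1H+\VV_hV_{h+1}^j+d\,\PP_h\big(\overline V_{h+1}^j-\underline V_{h+1}^j\big)^2 .
\end{equation}
If moreover all indices are valid, then
\begin{equation}\label{eq:budget}
\sup_\pi\EE_\pi\sum_h\sigma_h^2(x_h,a_h)\le25\nu .
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Concentration.}
Write $\PP_hf=\phi^\top w_f$ and $\eta_\tau(f)=f(x_{h+1}^\tau)-\PP_hf(x_h^\tau,a_h^\tau)$. Then
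\[
\widehat\PP_h^tf-\PP_hf=\phi^\top(\Sigma_h^t)^{-1}\Big(\sum_{\tau<t}\phi_h^\tau\eta_\tau(f)-w_f\Big).
\]
Apply Lemma~\ref{lem:abbasi}(a) to the members of $\cF_0$ and to their squares, with $x=\iota+\log(2|\cF_0|)$. Passing from the net to $\cF$ changes the sum by at most $4$ in norm. By \eqref{eq:cover}, the error is at most $C\sqrt\lambda\,d\sqrt\iota\,\|\phi\|_{(\Sigma_h^t)^{-1}}$. The same argument, with no net, applies to the rewards. Since $\lambda$ is logarithmic in $\hat c_1$, a large absolute $\hat c_1$ ensures
\begin{equation}\label{eq:conc0}
|\widehat\PP_h^tf-\PP_hf|\le u_h^t/2,\qquad
|\widehat\PP_h^tf^2-\PP_hf^2|\le u_h^t/2,\qquad
|\hat r_h^{j,t}-\bar r_h^{\,j}|\le u_h^t/2
\end{equation}
for all $f\in\cF$, all $h$, all valid $j$ and all $t\le\min\{K_0+1,T\}$. This uses at most $H(n+2)$ events.

\medskip\noindent\textbf{Length.}
By \eqref{eq:W} and \eqref{eq:conc0}, at the greedy action
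$W_h^t\le\min\{1,3u_h^t\}+\PP_hW_{h+1}^t$.
So $W_1^t(x_1)$ is at most the conditional mean of $X_t=\sum_h\min\{1,3u_h^t(x_h^t,a_h^t)\}\in[0,H]$. Lemma~\ref{lem:chernoff}, Cauchy--Schwarz and Lemma~\ref{lem:abbasi}(b) give
\[
\frac{\nu K_0}{dH}\le\sum_{t\le K_0}W_1^t(x_1)\le2\sum_{t\le K_0}X_t+2H\iota\le6\beta_0H\sqrt{2dK_0\iota}+2H\iota .
\]
Solving for $K_0$ proves the first claim.

\medskip\noindent\textbf{Value Bounds.}
At $t=K_0+1$, \eqref{eq:W} and \eqref{eq:conc0} give, for every action $a$,
\begin{equation}\label{eq:super}
W_h(x)\ge\min\big\{1,\ u_h(x,a)+\PP_hW_{h+1}(x,a)\big\}.
\end{equation}
In particular, $W_h\ge\min\{1,u_h\}$ and $W_h\ge\PP_hW_{h+1}$. Also by \eqref{eq:conc0},
\[
|\widetilde V_h^j-V_h^j|\le\min\Big\{1,\ \max_a\big(u_h+\PP_h|\widetilde V_{h+1}^j-V_{h+1}^j|\big)\Big\}.
\]
Backward induction with \eqref{eq:super} yields $|\widetilde V_h^j-V_h^j|\le W_h$. This is the first part of \eqref{eq:ref}.

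\medskip\noindent\textbf{Variance Bounds.}
Squaring is $2$-Lipschitz on $[0,1]$, so
\[
|\hat v_h^j-\VV_h\widetilde V_{h+1}^j|\le3\min\{1,u_h\}\le3W_h,\qquad
|\VV_h\widetilde V_{h+1}^j-\VV_hV_{h+1}^j|\le4\PP_hW_{h+1}\le4W_h .
\]
Hence $|\hat v_h^j-\VV_hV_{h+1}^j|\le7W_h$, and $\sigma_h^2\ge1/H+\VV_hV_{h+1}^j+2dW_h$. The second part of \eqref{eq:ref} follows because
$\PP_h(\overline V_{h+1}^j-\underline V_{h+1}^j)^2\le2\PP_hW_{h+1}\le2W_h$.

If all indices are valid, then also $\sigma_h^2\le1/H+\max_j\VV_hV_{h+1}^j+16dW_h$. The inequality $W_h\ge\PP_hW_{h+1}$ and the stopping rule give $\EE_\pi W_h(x_h)\le W_1(x_1)\le\nu/(dH)$ for every $\pi$. By Lemma~\ref{lem:variance}, the left side of \eqref{eq:budget} is at most $1+8+16\nu\le25\nu$.
\end{proof}

\subsection{The Exploitation Phase}
Condition on the history of the first phase, and assume $K_0<T$ and the conclusions of Lemma~\ref{lem:explore}. The intervals $I_h^j$ and the function $\sigma^2$ are now fixed. Let $\cF_h^j$ consist of the functions $x\mapsto\Pi_{I_h^j(x)}[f(x)]$ with $f\in\cF$. It contains $\widehat V_h^{j,t}$ and $\check V_h^{j,t}$, and the image of $\cF_0$ is a $1/(TH)$-net of it.

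\begin{lemma}\label{lem:conc}
Outside $2H(n+1)$ further events of probability at most $e^{-\iota}$ each,
$|\widehat\BB_h^{j,t}f-\BB_h^jf|\le b_h^t$ for all $K_0<t\le T$, all $h$, all valid $j$ and all $f\in\cF_{h+1}^j$.
\end{lemma}
\begin{proof}
Fix $h$ and $j$. The regression noise for $f$ is $\eta_\tau^*+\eta_\tau(f-V_{h+1}^j)$, where
\[
\eta_\tau^*=y_h^{j,\tau}+V_{h+1}^j(x_{h+1}^\tau)-\BB_h^jV_{h+1}^j(x_h^\tau,a_h^\tau).
\]
Let $\cG_\tau$ contain everything up to the choice of $a_h^\tau$. The weight $\omega_h^\tau\le H$ is $\cG_\tau$-measurable, whatever a deviating agent has reported. Both noise terms are bounded by $2$ and have conditional mean zero. The functions $f$ and $V_{h+1}^j$ both take values in $I_{h+1}^j$, so \eqref{eq:ref} and \eqref{eq:weights} give
\[
\omega_h^\tau\,\EE[(\eta_\tau^*)^2\mid\cG_\tau]\le\frac{2/H^2+2\VV_hV_{h+1}^j}{\sigma_h^2}\le2,\qquad
\omega_h^\tau\,\EE[\eta_\tau(f-V_{h+1}^j)^2\mid\cG_\tau]\le\frac1d .
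\]
Apply Lemma~\ref{lem:bernstein} to $\eta^*$ with $s^2=2$ and $x=\iota$. Apply it to the second term, for each member of the net, with $s^2=1/d$ and $x=\iota+\log|\cF_0|$. Passing from the net to the whole class adds at most $2$. Since $\kappa d^2\iota=\sqrt{d\iota}$, \eqref{eq:cover} gives
\[
\Big\|\sum_\tau\omega_h^\tau\phi_h^\tau\big[\eta_\tau^*+\eta_\tau(f-V_{h+1}^j)\big]\Big\|_{(\Lambda_h^t)^{-1}}\le C\lambda\sqrt{d\iota}.
\]
Adding the bias from regularization,
$|\widehat\BB_h^{j,t}f-\BB_h^jf|\le(C\lambda\sqrt{d\iota}+3\sqrt d)\|\phi\|_{(\Lambda_h^t)^{-1}}$.
This is at most $b_h^t$ for a large absolute $\hat c_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\textbf{Optimism and Pessimism.}
Fix a valid $j$ and $t>K_0$, and omit them from the estimates. Suppose that $\check V_{h+1}\le V_{h+1}^j\le\widehat V_{h+1}$. Lemma~\ref{lem:conc} gives $\check Q_h\le\BB_h^jV_{h+1}^j\le\widehat Q_h$. Since $V_h^j\in I_h^j$, projection moves each estimate towards $V_h^j$ without crossing it:
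\begin{equation}\label{eq:order}
\max_a\check Q_h\le\check V_h\le V_h^j\le\widehat V_h\le\max_a\widehat Q_h .
\end{equation}
By induction, \eqref{eq:order} holds for all $h$. This proves the first part of \eqref{eq:optimism} for $t>K_0$; for $t\le K_0$ it is trivial.

Given the past, $G_t^{-i}\in[0,n_RH]$ has mean $V_1^{\pi^t}(x_1;R^{-i})$. By the Azuma--Hoeffding inequality, the bound on $M_i$ fails with probability at most $2e^{-2\iota}\le e^{-\iota}$. This proves (a). From now on all indices are valid.

\medskip\noindent\textbf{Widths.}
Take $j=j_t$. At the action $\pi_h^t(x)$, \eqref{eq:order} and Lemma~\ref{lem:conc} give
\[
\widehat V_h-\check V_h\le\widehat Q_h-\check Q_h\le4b_h^t+\PP_h(\widehat V_{h+1}-\check V_{h+1}).
\]
Likewise, with $V^{\pi^t}$ evaluated at the reward $\bar r^{\,j_t}$,
\[
\widehat V_h-V_h^{\pi^t}\le2b_h^t+\PP_h(\widehat V_{h+1}-V_{h+1}^{\pi^t}).
\]
All differences of value functions here lie in $[0,1]$, so each bonus term may be replaced by $\min\{1,4b_h^t\}$. Unrolling the two recursions proves (b2).

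\medskip\noindent\textbf{Sum of Bonuses.}
For either choice of $\cT$, membership of $t$ is decided before round $t$ is played. Write $z_h^t=\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}\le1$ and $\sigma_h^t=\sigma_h(x_h^t,a_h^t)$. Lemma~\ref{lem:chernoff} and \eqref{eq:budget} give
\[
\sum_{t\in\cT}\Gamma_t\le8\beta\sum_{t\in\cT}\sum_hz_h^t+2H\iota,\qquad
\sum_{t\in\cT}\sum_h(\sigma_h^t)^2\le50\nu|\cT|+22dH\iota .
\]
Since $\omega_h^t(z_h^t)^2\le\kappa z_h^t\le1$, Lemma~\ref{lem:abbasi}(b) gives $\sum_{t>K_0}\sum_h\omega_h^t(z_h^t)^2\le2dH\iota$. According to which term attains the minimum in \eqref{eq:weights}, either $z_h^t=\sigma_h^t\sqrt{\omega_h^t}\,z_h^t$ or $z_h^t=\omega_h^t(z_h^t)^2/\kappa$. By Cauchy--Schwarz,
\[
\sum_{t\in\cT}\sum_hz_h^t\le\sqrt{(50\nu|\cT|+22dH\iota)\,2dH\iota}+\frac{2dH\iota}\kappa .
\]
Multiplying by $8\beta=8\hat c_1\sqrt{d\iota}$ proves (b3). Claim (b1) is part of Lemma~\ref{lem:explore}. The number of events used is at most $H(n+2)+1+2H(n+1)+n+4\le13nH$.
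\end{proof}

\section{Proof of Lower Bound}\label{app:lower}
\subsection{The Hard Instances}
Set
\[
L=\Big\lfloor\frac{H-1}2\Big\rfloor\ge\frac H4,\quad H'=H-1-L\ge\frac H3,\quad
\alpha=\frac1{4L},\quad m=\Big\lfloor\frac n2\Big\rfloor\ge\frac n3,\quad B=n_R-m .
\]
Note that $B\ge n_R/2\ge m\ge1$. An instance has the following public parameters: an integer $1\le k\le d-3$, a set $\cC\subset\{\pm1\}^k$, a number $0<\gamma\le1/(2k)$, and a number $\Phi_0\in[0,1]$. Its hidden parameter is $v=(v_1,\dots,v_L)$, with $v_l\in[-1,1]^k$.

\paragraph{Transitions.}
The actions are $\cA=\cC\cup\{0\}$. Besides $x_1$ there are a search state $\xs$, an absorbing goal $\xg$ and an absorbing outside option $\xo$. At step 1, action $0$ leads to $\xo$. Every other action leads to $\xs$, and the round is then called \emph{risky}. For $l\in[L]$ we refer to step $l+1$ as \emph{layer} $l$. In that layer, action $a$ moves $\xs$ to $\xg$ with probability
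\[
\alpha\big(1+\gamma\langle a,v_l\rangle\big)\in[\alpha/2,\,3\alpha/2].
\]
Otherwise, and at all later steps, the state $\xs$ is unchanged.

\paragraph{Rewards.}
Rewards are deterministic. They are paid only in the last $H'$ steps, and only at $\xg$ and $\xo$. At $\xg$, agents $i\le m$ receive $0$, the other agents receive $1$, and the seller receives $R_{\max}$; the total is $B$. At $\xo$, agents $i\le m$ receive $\Phi_0$, and everyone else receives the fraction $\Phi_0(B+1-m)/B\in[0,1]$ of their reward at $\xg$; the total is $(B+1)\Phi_0$.

\paragraph{Linearity.}
Pad vectors with zeros to dimension $d$, and let $\mathbf e_2,\mathbf e_3$ be coordinate vectors. Take
\[
\phi(\xs,a)=\Big(\tfrac{\sqrt3}2,0,0,\tfrac a{2\sqrt k}\Big),\qquad
\phi(\xg,a)=\mathbf e_2,\qquad \phi(\xo,a)=\phi(x_1,0)=\mathbf e_3,
\]
and $\phi(x_1,a)=\phi(\xs,0)$ for $a\ne0$. Let $\alpha_h=\alpha$ and $w_h=2\sqrt k\,\alpha\gamma v_{h-1}$ for $2\le h\le L+1$, and let both be zero otherwise. Take $\mu_h(x_1)=0$, $\mu_h(\xo)=\mathbf e_3$, and
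\[
\mu_h(\xg)=\big(\tfrac2{\sqrt3}\alpha_h,1,0,w_h\big),\qquad
\mu_h(\xs)=\big(\tfrac2{\sqrt3}(1-\alpha_h),0,0,-w_h\big).
\]
These reproduce the transitions. For $f:\cS\to[0,1]$ we have $\|\int f\,\mathrm d\mu_h\|^2\le\frac43+2+\frac1{16}<d$. The reward vectors are supported on coordinates 2 and 3. Their norms are at most $\sqrt2$ for agents and $\sqrt2R_{\max}$ for the seller. So the instance lies in $\Theta$.

\paragraph{Values.}
The largest probability of reaching the goal is
\[
\Phi(v)=1-\prod_{l=1}^L\big(1-\alpha-\alpha\gamma\psi(v_l)\big),\qquad
\psi(u)=\max_{a\in\cA}\langle a,u\rangle\ge0 .
\]
In particular, $\Phi(v)\ge1-e^{-1/4}\ge1/5$. On $[0,3\alpha/2]^L$, the partial derivatives of $q\mapsto1-\prod_l(1-q_l)$ satisfy
\begin{equation}\label{eq:slope}
\frac58\le\frac{\partial}{\partial q_l}\Big[1-\prod_{l'}(1-q_{l'})\Big]\le1 .
\end{equation}
For $i\le m$ we have $V_1^*(x_1;R^{-i})=BH'\max\{\Phi_0,\Phi(v)\}$. For $i>m$ this value is the maximum of a constant and $(B-1)H'\Phi(v)$. Therefore $\sum_iV_1^*(x_1;R^{-i})=\Psi(\Phi(v))$ for a known nondecreasing function $\Psi$, and
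\begin{equation}\label{eq:Psi}
\Psi(\Phi_0+\Delta)-\Psi(\Phi_0)\ge mBH'\Delta\qquad\text{for }\Delta\ge0 .
\end{equation}
Finally, if $\Phi(v)\le\Phi_0$, every risky round loses welfare at least $\Phi_0H'$.

\subsection{Hardness of Estimating the Optimal Value}
The \emph{$K$-truncated history} is the record of the interaction, including the algorithm's random seed, stopped just before the $(K+1)$-th risky round is played, or after round $T$ if there is no such round. Let $\chi=1$ if $d\ge C_0\log H$ and $\chi=\log H$ otherwise, so that $\bar d=d/\chi^2$.

\begin{lemma}\label{lem:priors}
Let $C_0$ be a large absolute constant. Let $K$ be an integer with $K\ge d^6H^3$ if $d\ge C_0\log H$, and $K\ge H$ otherwise. There are public parameters with $\Phi_0\ge1/5$, a number $\Delta$, and priors $\mathsf Q_0,\mathsf Q_1$ on $v$ such that:
\begin{enumerate}
\item $\Delta\ge c\gamma k/\chi$ and $\Delta\ge c\,\bar d\sqrt{H/K}$.
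\item $\mathsf Q_0(\Phi(v)>\Phi_0)\le1/8$ and $\mathsf Q_1(\Phi(v)<\Phi_0+\Delta)\le1/8$.
\item For every algorithm, the laws of the $K$-truncated history under the two priors are within total variation distance $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_l=((a_s,z_s))_s$ list the at most $K$ visits to $\xs$ in layer $l$. Here $a_s$ is the action and $z_s\in\{0,1\}$ indicates a move to the goal. Relative to the instance $v=0$, the truncated history has density $\prod_l\ell_{\tau_l}(v_l)$, where
\[
\ell_\tau(u)=\prod_s\big(1+\xi_s\langle a_s,u\rangle\big),\qquad
\xi_s=\begin{cases}\gamma,&z_s=1,\\-\gamma\alpha/(1-\alpha),&z_s=0.\end{cases}
\]
Note that $|\xi_s\langle a_s,u\rangle|\le\gamma k\le1/2$ for $u\in[-1,1]^k$.

\medskip\noindent\textbf{Case 1: $d\ge C_0\log H$.}
Take $k=d-3$, $c_0=1/384$ and $\gamma=c_0/\sqrt{K\alpha}$. The assumption on $K$ gives $\gamma k^3L\le2c_0$, and in particular $\gamma k\le1/2$. Let $\mathsf U$ be the uniform law on $\{\pm1\}^k$.

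\smallskip\emph{Step 1: the action set.}
Real polynomials of degree at most two in $k$ variables form a space of dimension at most $(k+1)^2$. This bounds the VC dimension of the sets $\{q>0\}$. By Sauer's lemma, they cut out at most $(2^k+1)^{(k+1)^2}\le2^{(k+1)^3}$ subsets of the cube.

Draw $M=\lceil e^{k/16}\rceil$ independent points from $\mathsf U$, and let $\mathsf C$ be their empirical law. By Hoeffding's inequality, the property
\begin{equation}\label{eq:code}
|\mathsf C(q>0)-\mathsf U(q>0)|\le e^{-k/64}\quad\text{for all $q$ of degree at most two}
\end{equation}
fails with probability at most $2^{(k+1)^3+1}\exp(-2e^{k/32})$. This is below one when $C_0$ is large. Fix points satisfying \eqref{eq:code}, and let $\cC$ be the set they form. Put $\mathsf Q_0=\mathsf U^{\otimes L}$ and $\mathsf Q_1=\mathsf C^{\otimes L}$.

\smallskip\emph{Step 2: the values are separated.}
Under $\mathsf Q_1$, every $\psi(v_l)$ equals $k$. Under $\mathsf Q_0$, Hoeffding's inequality shows that all $\psi(v_l)\le k/2$, except with probability $LMe^{-k/8}\le2He^{-k/16}\le1/8$. Define
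\[
\Phi_0=1-(1-\alpha-\alpha\gamma k/2)^L,\qquad
\Phi_0+\Delta=1-(1-\alpha-\alpha\gamma k)^L .
\]
By \eqref{eq:slope}, $\Delta\ge5\gamma k/64$. Since $\gamma=2c_0\sqrt{L/K}$ and $k\ge d/4$, claims 1 and 2 follow.

\smallskip\emph{Step 3: the likelihood is rarely peaked.}
Write $\bar\ell_\tau=\EE_{u\sim\mathsf U}\ell_\tau(u)$. We show that under $\mathsf Q_0$, for each $l$, with probability at least $1-2e^{-c_0k}$ the list $\tau=\tau_l$ satisfies
\begin{equation}\label{eq:good}
\sum_s\xi_s^2\le4c_0^2\qquad\text{and}\qquad
\max_{u\in\{\pm1\}^k}\ell_\tau(u)\le e^{5c_0k}\,\bar\ell_\tau .
\end{equation}

Each visit succeeds with conditional probability at most $3\alpha/2$, so $\EE\exp(\sum_sz_s)\le\exp(\frac32(e-1)K\alpha)$. Hence $\sum_sz_s\le3K\alpha$, except with probability $e^{-K\alpha/3}\le e^{-c_0k}$. On that event,
\[
\sum_s\xi_s^2\le\gamma^2\Big(3K\alpha+\frac{K\alpha^2}{(1-\alpha)^2}\Big)\le4\gamma^2K\alpha=4c_0^2 .
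\]

For the second inequality we compare $\ell_\tau$ with an online predictor. The functions $f_s(u)=\log(1+\xi_s\langle a_s,u\rangle)$ are concave on $[-1,1]^k$, and $\|\nabla f_s\|^2\le4k\xi_s^2$. Let $u_1=0$, and let $u_{s+1}$ be the Euclidean projection of $u_s+\eta\nabla f_s(u_s)$ onto $[-1,1]^k$, with $\eta=1/(4c_0)$. Concavity and nonexpansiveness of the projection give the inequality of \citet{zinkevich}:
\[
f_s(u)-f_s(u_s)\le\frac{\|u-u_s\|^2-\|u-u_{s+1}\|^2}{2\eta}+\frac\eta2\|\nabla f_s(u_s)\|^2 .
\]
Put $\ell_\tau^{\mathrm{on}}=\prod_s(1+\xi_s\langle a_s,u_s\rangle)$. Summing over $s$ on the event above, for every $u\in\{\pm1\}^k$,
\[
\log\frac{\ell_\tau(u)}{\ell_\tau^{\mathrm{on}}}\le\frac k{2\eta}+8\eta kc_0^2=4c_0k .
\]
The point $u_s$ depends only on earlier visits. Thus $\ell_{\tau_l}^{\mathrm{on}}\prod_{l'\ne l}\bar\ell_{\tau_{l'}}$ is a probability density relative to the instance $v=0$. It belongs to the environment in which layer $l$ answers its $s$-th visit with parameter $u_s$, and the other layers have uniform parameters. The density under $\mathsf Q_0$ is $\prod_{l'}\bar\ell_{\tau_{l'}}$, so $\ell_{\tau_l}^{\mathrm{on}}/\bar\ell_{\tau_l}$ has mean one under $\mathsf Q_0$. By Markov's inequality, it exceeds $e^{c_0k}$ with probability at most $e^{-c_0k}$; this is the no-hypercompression argument of \citet{barron}. We have proved \eqref{eq:good}.

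\smallskip\emph{Step 4: the action set reproduces the average likelihood.}
Let $\tau$ satisfy \eqref{eq:good}, and define the quadratic polynomial
\[
q(u)=\sum_s\Big(\xi_s\langle a_s,u\rangle-\tfrac12\xi_s^2\langle a_s,u\rangle^2\Big).
\]
For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. So on the cube,
\[
|\log\ell_\tau-q|\le\gamma k^3\sum_s\xi_s^2\le8c_0^3/L=:\varepsilon .
\]
Every superlevel set of $e^q$ is covered by \eqref{eq:code}. Integrating over the level gives $\EE_{\mathsf C}e^q\ge\EE_{\mathsf U}e^q-e^{-k/64}\max e^q$, with the maximum taken over the cube. Using \eqref{eq:good} and $1/64=6c_0$,
\[
\EE_{\mathsf C}\ell_\tau\ge e^{-2\varepsilon}\bar\ell_\tau-e^{-k/64}\max\ell_\tau
\ge\big(1-2\varepsilon-e^{-c_0k}\big)\bar\ell_\tau .
\]

The likelihood ratio between the two laws of the history is $\prod_l(\EE_{\mathsf C}\ell_{\tau_l}/\bar\ell_{\tau_l})$. It is at least $1-L(2\varepsilon+e^{-c_0k})$ when all layers satisfy \eqref{eq:good}. The total variation distance is the mean, under $\mathsf Q_0$, of the positive part of one minus this ratio. It is therefore at most
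\[
2Le^{-c_0k}+L\big(2\varepsilon+e^{-c_0k}\big)\le3He^{-c_0k}+16c_0^3\le1/4
\]
when $C_0$ is large. This proves claim 3.

\medskip\noindent\textbf{Case 2: $d<C_0\log H$.}
Take $k=1$ and $\cC=\{1\}$, so that $\psi(u)=u_+$. Let $H_0$ be the absolute constant chosen below, and set $c_1=1/(8H_0)$ and $\gamma=c_1/\sqrt{K\alpha}$. Then $\gamma\le1/2$ and $\gamma\ge c(d/\chi)\sqrt{H/K}$. For claim 1 it therefore suffices to show $\Delta\ge c\gamma/\chi$.

We take $\mathsf Q_0=\rho_0^{\otimes L}$ and $\mathsf Q_1=\rho_1^{\otimes L}$, where $\rho_0,\rho_1$ are laws on $[-1,1]$ whose moments agree up to order $D$. Action $0$ reveals nothing about $v$. The truncated history can thus be simulated from $K$ outcomes of action $1$ in each layer, drawn in advance.

In one layer, these outcomes have density $\prod_{s\le K}(1+\xi_su)$ relative to $u=0$. Under $u=0$ the $\xi_s$ are independent and centered, with variance $\gamma^2\alpha/(1-\alpha)\le2c_1^2/K$. Products of the $\xi_s$ over distinct index sets are orthogonal. Expanding the product, the squared $L^2$ distance between the two mixture densities is at most
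\[
4\sum_{j>D}\binom Kj\Big(\frac{2c_1^2}K\Big)^j\le8(2c_1^2)^{D+1}.
\]
The total variation distance in one layer is then at most $2c_1(\sqrt2c_1)^D\le2c_1e^{-D}$. Over all layers it is at most
\begin{equation}\label{eq:tv2}
2c_1Le^{-D}.
\end{equation}

Suppose that $H\ge H_0$. Take $D=2\lceil\log H\rceil$ and the laws of Lemma~\ref{lem:cailow}. Then \eqref{eq:tv2} is at most $1/4$. By independence and symmetry, the mean of $\Phi$ under $\rho^{\otimes L}$ is $1-(1-\alpha-\frac12\alpha\gamma\,\EE_\rho|u|)^L$ for $\rho\in\{\rho_0,\rho_1\}$. Define
\[
\Delta=\tfrac13\big(\EE_{\mathsf Q_1}\Phi-\EE_{\mathsf Q_0}\Phi\big),\qquad
\Phi_0=\EE_{\mathsf Q_0}\Phi+\Delta\in[1/5,1].
\]
By \eqref{eq:slope} and Lemma~\ref{lem:cailow}, $\Delta\ge c\gamma/D$, which gives claim 1. Changing one $v_l$ changes $\Phi$ by at most $\alpha\gamma$. By the Efron--Stein inequality, its variance under either prior is at most $\gamma^2/(16L)$. Chebyshev's inequality bounds both probabilities in claim 2 by $CD^2/L$, where $C$ does not depend on $c_1$. We choose $H_0$ so that this is at most $1/8$ for all $H\ge H_0$.

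Suppose instead that $H<H_0$. Let $\rho_0$ and $\rho_1$ be the point masses at $0$ and $1$, with $D=0$. Again \eqref{eq:tv2} is at most $1/4$. Let $\Phi_0$ and $\Phi_0+\Delta$ be the two values of $\Phi$. Then $\Delta\ge5\gamma/32$ by \eqref{eq:slope}, and all three claims hold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to prove each of the two terms separately. Note that $\cR_T\ge n\Reg_T^W\ge0$.

\paragraph{The Term of Order $T^{1/2}$.}
We repeat the standard argument, as in \citet{zhou21}, for our instances. Take $k=d-3$, $\cC=\{\pm1\}^k$, $\Phi_0=0$ and $\gamma=1/(6\sqrt{T\alpha})$. The assumption on $T$ gives $\gamma k\le1/2$. Let $v$ be uniform on $(\{\pm1\}^k)^L$, and let $a_l^t$ be the action that $\pi^t$ prescribes at $\xs$ in layer $l$. The outside option pays nothing. By \eqref{eq:slope}, round $t$ therefore loses welfare at least
\[
\frac58BH'\alpha\gamma\sum_{l=1}^L\big(k-\langle a_l^t,v_l\rangle\big)
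\ge\frac58BH'\alpha\gamma\sum_{l=1}^L\sum_{j=1}^k\mathbf 1\{a_{l,j}^t\ne v_{l,j}\}.
\]
Flipping $v_{l,j}$ changes at most one Bernoulli parameter per round. The change is at most $2\alpha\gamma$, within $[\alpha/2,3\alpha/2]$. Since $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the relative entropy between the two laws of the history is at most $13T\alpha\gamma^2\le1/2$. By Pinsker's inequality, each indicator above has mean at least $1/4$. Hence
\[
\EE[\cR_T]\ge n\cdot\frac5{32}BH'\alpha\gamma kLT\ge c\,n\,n_R\,dH^{3/2}T^{1/2}.
\]

\paragraph{The Term of Order $T^{2/3}$.}
Let $K=\lceil(n_R\bar d\sqrt H\,T)^{2/3}\rceil$. Since $T\ge d^8H^4$ and $\log^2H\le H$, this $K$ meets the requirement of Lemma~\ref{lem:priors}. Up to absolute constants, the term to be proved equals both
\begin{equation}\label{eq:balance}
nHK\qquad\text{and}\qquad n\,n_R\,\bar d\,H^{3/2}T/\sqrt K .
\end{equation}
Let $c_2$ be a small absolute constant. If $K>c_2T/\chi$, the second expression is at most $Cnn_RdH^{3/2}T^{1/2}$, and the previous paragraph suffices. So assume $K\le c_2T/\chi$, and take the instances of Lemma~\ref{lem:priors}.

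Let $Y=\sum_t\sum_{i=1}^n[p_{it}+V_1^{\pi^t}(x_1;R^{-i})]$ and $Z=Y-T\Psi(\Phi(v))$. By \eqref{eq:identity},
\[
Z=\Reg_T^\sharp-n\Reg_T^W\le\cR_T,\qquad
-Z=\Reg_{0T}+(n-1)\Reg_T^W\le2\cR_T .
\]
Thus $\cR_T\ge|Z|/2$.

The quantity $Y$ depends on $v$, so it cannot itself serve as a test. Let $\widehat Y$ be the same sum with each policy value computed in the instance $v=0$. This is a function of the history. Let $N$ be the number of risky rounds, and put $S=TmBH'\Delta$. Only risky rounds contribute to $\widehat Y-Y$. In each of them, by \eqref{eq:slope}, the two probabilities of reaching the goal differ by at most $L\alpha\gamma k=\gamma k/4$. On the event $N\le K$, claim 1 of Lemma~\ref{lem:priors} and a small enough $c_2$ give
\begin{equation}\label{eq:Yhat}
|\widehat Y-Y|\le KnBH'\gamma k/4\le S/4 .
\end{equation}

The event
\[
E=\big\{N\le K\ \text{ and }\ \widehat Y\le T\Psi(\Phi_0)+S/2\big\}
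\]
is determined by the $K$-truncated history. Claims 2 and 3 of Lemma~\ref{lem:priors} give
\begin{equation}\label{eq:test}
\Pr\nolimits_{\mathsf Q_0}\big(E^c,\ \Phi(v)\le\Phi_0\big)+\Pr\nolimits_{\mathsf Q_1}\big(E,\ \Phi(v)\ge\Phi_0+\Delta\big)\ge\frac12 .
\end{equation}
On the first event there are two possibilities. If $N>K$, then $n\Reg_T^W\ge nKH'/5$. Otherwise, \eqref{eq:Yhat} and the monotonicity of $\Psi$ give $Z\ge S/4$. On the second event, \eqref{eq:Psi} and \eqref{eq:Yhat} give $Z\le-S/4$. So $\cR_T\ge\min\{nKH'/5,\,S/8\}$ on both events. By \eqref{eq:test}, under one of the two priors,
\[
\EE[\cR_T]\ge\tfrac14\min\{nKH'/5,\ S/8\}.
\]
Finally, $S\ge c\,n\,n_R\,\bar d\,H^{3/2}T/\sqrt K$ by claim 1 of Lemma~\ref{lem:priors}. Together with \eqref{eq:balance}, this proves the theorem. \qed

\section{Other Supporting Lemmas}\label{app:support}
In this section $(\cG_\tau)$ is a filtration. The vector $\phi_\tau\in\RR^d$ and the weight $\omega_\tau\in(0,H]$ are $\cG_\tau$-measurable, with $\|\phi_\tau\|\le1$. The noise $\eta_\tau\in[-2,2]$ is $\cG_{\tau+1}$-measurable, with $\EE[\eta_\tau\mid\cG_\tau]=0$. We put
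\[
\Lambda_t=I+\sum_{\tau<t}\omega_\tau\phi_\tau\phi_\tau^\top,\qquad
S_t=\sum_{\tau<t}\omega_\tau\phi_\tau\eta_\tau .
\]
The first lemma is Theorem 1 and Lemma 11 of \citet{abbasi}, combined with $\log\det\Lambda_{T+1}\le d\log(1+TH)\le d\iota$.

\begin{lemma}\label{lem:abbasi}
\textup{(a)} If all $\omega_\tau=1$, then with probability at least $1-e^{-x}$ we have $\|S_t\|_{\Lambda_t^{-1}}^2\le8x+4d\iota$ for all $t\le T$.

\textup{(b)} Always, $\sum_{t\le T}\min\{1,\omega_t\|\phi_t\|_{\Lambda_t^{-1}}^2\}\le2d\iota$.
\end{lemma}

We also need a Bernstein version in which the dimension and the confidence level enter additively.

\begin{lemma}\label{lem:bernstein}
Suppose that $\omega_\tau\EE[\eta_\tau^2\mid\cG_\tau]\le s^2$ and $\omega_\tau\|\phi_\tau\|_{\Lambda_\tau^{-1}}\le\kappa$ for all $\tau$. With probability at least $1-e^{-x}$, for all $t\le T$,
\[
\|S_t\|_{\Lambda_t^{-1}}\le3s\sqrt{x+d\iota}+3\kappa(x+d\iota)+1 .
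\]
\end{lemma}
\begin{proof}
Take a $1/(2TH)$-net of the Euclidean unit ball with at most $(5TH)^d\le e^{d\iota}$ points. For $w$ in the net, consider the martingale with increments
\[
\omega_\tau\langle w,\phi_\tau\rangle\eta_\tau\,\mathbf 1\{\|w\|_{\Lambda_{\tau+1}}\le2\}.
\]
The indicator is $\cG_\tau$-measurable and nonincreasing in $\tau$. The increments are at most $4\kappa$ in absolute value. Their conditional variances sum to at most
\[
s^2\sum_\tau\omega_\tau\langle w,\phi_\tau\rangle^2\,\mathbf 1\{\|w\|_{\Lambda_{\tau+1}}\le2\}\le4s^2 .
\]
The inequality of \citet{freedman} says that a martingale with increments at most $b$ and total conditional variance at most $V$ ever exceeds $\sqrt{2Vx'}+\frac23bx'$ with probability at most $e^{-x'}$. Take $x'=x+d\iota$. With probability at least $1-e^{-x}$, all our martingales stay below $3s\sqrt{x'}+3\kappa x'$.

Given $t$, choose $w^*$ with $\|w^*\|_{\Lambda_t}=1$ and $\langle w^*,S_t\rangle=\|S_t\|_{\Lambda_t^{-1}}$. It lies in the unit ball. The nearest net point $w$ satisfies $\|w\|_{\Lambda_t}\le1+\sqrt{1+TH}/(2TH)\le2$. So its martingale equals $\langle w,S_t\rangle$ at time $t$. Finally, $|\langle w^*-w,S_t\rangle|\le1$, because $\|S_t\|\le2TH$.
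\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $X_t\in[0,b]$ be $\cG_{t+1}$-measurable, and let $m_t=\EE[X_t\mid\cG_t]$. Let $\cT\subset[T]$ satisfy $\{t\in\cT\}\in\cG_t$ for all $t$. Each of the inequalities
\[
\sum_{t\in\cT}m_t\le2\sum_{t\in\cT}X_t+2b\iota,\qquad
\sum_{t\in\cT}X_t\le2\sum_{t\in\cT}m_t+2b\iota
\]
holds with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
By convexity, $\EE[e^{\pm X_t/b}\mid\cG_t]\le\exp((e^{\pm1}-1)m_t/b)$. Apply Markov's inequality to the two resulting supermartingales, and use $e-1\le2$ and $1-e^{-1}\ge1/2$.
\end{proof}

The last lemma is Lemma 1 of \citet{cai}, together with Bernstein's theorem, quoted there, that the error of the best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $D$ is of order $1/D$.

\begin{lemma}\label{lem:cailow}
For every even $D\ge2$ there are symmetric probability measures $\rho_0,\rho_1$ on $[-1,1]$ with the same moments up to order $D$ and with
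$\int|u|\,\mathrm d\rho_1-\int|u|\,\mathrm d\rho_0\ge c/D$.
\end{lemma}

\end{document}
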